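# Convex Penalties Attain the Minimax Rate for Every Convex Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of a parameter that is known to lie in a convex set, motivated by structured shape matrices of elliptical distributions. Projecting a noisy estimate onto the set is a convex program, but it can miss the minimax risk by a power of the dimension. The known general minimax procedures instead search exhaustively over packings. We prove that a convex program always suffices. For every compact convex set there is a convex penalty such that penalized least squares attains the Gaussian minimax risk up to a universal constant, under any sub-Gaussian noise. For centrally symmetric sets and Gaussian noise, the same holds in every norm up to one logarithm. The main tool is a splitting theorem: a signal in Gaussian noise can be divided by a proximal map into two parts, dominated in convex order by the signal and by the noise. As a consequence, a two-step version of the COCA covariance estimator is minimax rate optimal for every well-conditioned convex structure and every radial distribution.

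## 1. Introduction

High-dimensional covariance matrices can be estimated accurately only with prior information. This information often takes the form of a convex set, such as the Toeplitz or the banded matrices. In radar and communications the data are also heavy tailed, and they are commonly modeled as elliptical with an unknown radial law.

Soloveychik and Wiesel [1, 2] proposed to treat both features with one convex program. Their COCA estimator matches a structured matrix to a reweighted sample covariance. They showed that it reproduces Tyler's estimator [3] when there is no structure, and that it is consistent otherwise. They left open its finite-sample accuracy and the choice of the matching criterion. Behind these points lies a basic question: *can every convex structure be exploited optimally by a convex matching program?*

To our knowledge this is open even for a mean vector in white Gaussian noise. Constrained least squares can be far from minimax [4, 5, 6], and Chatterjee [6] asked for a general estimator that is minimax up to a universal constant. Neykov [7] constructed one, by descending a tree of packing sets. Convex programs are known to be nearly optimal for special families of sets and losses [8, 9]. For nonconvex models such as sparse regression, convex penalties can be strictly suboptimal [10].

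We answer the question affirmatively. For every compact convex $\mathcal S\subset\mathbb R^d$ and every noise level, there is a convex function $\rho$ such that
$$
\hat\theta=\arg\min_{x\in\mathcal S}\ \tfrac12|x-Y|^2+\rho(x) \tag{1}
$$
has minimax mean squared error up to a universal constant (Theorem 2). The bound has no logarithmic factor, and no symmetry or entropy condition is imposed on $\mathcal S$. For centrally symmetric sets we also treat arbitrary norms (Theorem 3). Both results rest on a property of optimal transport to a Gaussian measure (Theorem 1). We then obtain minimax convex estimators of elliptical shape matrices (Theorem 4).

Section 2 states the problem and the lower bound, and Section 3 reviews existing methods. Section 4 constructs the penalty. Section 5 applies it to elliptical data, and Section 6 discusses the limits of the results.

We write $|\cdot|$ for the Euclidean norm, which for matrices is the Frobenius norm, and $\|\cdot\|_{\rm op}$ for the spectral norm. The vector $g$ is standard normal. The relation $U\preceq_{\rm cx}V$ means that $\mathbb E\Psi(U)\le\mathbb E\Psi(V)$ for all convex $\Psi:\mathbb R^d\to\mathbb R$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants, except in Section 5, where the constants may depend on the number $\kappa$ introduced below.

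## 2. Problem formulation

We observe
$$
x_i=\tau_i\,\Sigma^{1/2}u_i,\qquad i=1,\dots,n,
$$
where the $u_i$ are independent and uniform on the unit sphere of $\mathbb R^p$, $p\ge2$. The radii $\tau_i>0$ are arbitrary random variables. The shape matrix $\Sigma$ lies in a known compact convex set $\mathcal S$, all of whose members satisfy
$$
\operatorname{Tr}\Sigma=p,\qquad \kappa^{-1}I\preceq\Sigma\preceq\kappa I. \tag{2}
$$
Subject to (2), this covers the structures considered in [1]:

- **Toeplitz and banded matrices**, possibly with convex smoothness or decay constraints.
- **Low rank plus noise**, expressed through a nuclear norm bound.
- **Linear parameterizations**, such as combinations of steering matrices with an $\ell_1$ bound on the coefficients.

We seek an estimator of $\Sigma$ whose worst-case mean squared error is within a constant factor of the best possible.

Section 5 reduces this task to the vector model
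$$
Y=\theta+\xi,\qquad\theta\in\mathcal S\subset\mathbb R^d, \tag{3}
$$
where $\mathcal S$ is any compact convex set with more than one point. We call $\xi$ *$\sigma$-sub-Gaussian* if $\mathbb E\exp(\langle a,\xi\rangle^2/\sigma^2)\le2$ for every unit vector $a$.

Our benchmark is a version of the usual local entropy radius [7]. Let $\varepsilon(\sigma)$ be the supremum of those $r>0$ for which $\mathcal S$ contains $N\ge3$ points with
$$
r/60<|\theta_i-\theta_j|\le r\quad(i\ne j),\qquad \log N>r^2/\sigma^2. \tag{4}
$$
This quantity is finite and nondecreasing in $\sigma$. It satisfies
$$
\varepsilon(\sigma)\ge\min(\sigma,\operatorname{diam}\mathcal S),\qquad \varepsilon(t\sigma)\le t\,\varepsilon(\sigma)\quad(t\ge1). \tag{5}
$$
For the first inequality, take three equally spaced points on a segment. For the second, contract a configuration toward one of its points.

**Lemma 1.** *Suppose the data have law $P_\theta$, $\theta\in\mathcal S$, and $\mathrm{KL}(P_\theta\|P_{\theta'})\le L|\theta-\theta'|^2/\sigma^2$ with $L\ge1$. Then every estimator satisfies*
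$$
\sup_{\theta\in\mathcal S}\mathbb E|\hat\theta-\theta|^2\gtrsim\varepsilon(\sigma)^2/L .
$$

*Proof.* Contract a configuration (4) toward one of its points by the factor $1/(4\sqrt L)$. All pairwise divergences are then at most $(\log N)/16$. By Fano's inequality, every test among the contracted points has average error at least $1-1/16-\log2/\log3>0.3$. The points are more than $r/(240\sqrt L)$ apart, which gives the claim. ∎

In particular, the minimax mean squared error in (3) with $\xi=\sigma g$ is at least a constant times $\varepsilon(\sigma)^2$.

## 3. Existing solutions

### 3.1. Tyler's estimator and COCA

Tyler's estimator solves $C=\frac1n\sum_i d_ix_ix_i^T$ with $d_i=p/(x_i^TC^{-1}x_i)$. It ignores the radii and has optimal error in the unstructured problem [11, 12]. COCA [1] minimizes a norm of the difference between the two sides over $C\in\mathcal S$, with the equations for $d_i$ relaxed to inequalities. Sun, Babu and Palomar [13] instead optimize the nonconvex constrained likelihood. These structured methods come without a finite-sample minimax guarantee.

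### 3.2. Projection

Euclidean projection is (1) with $\rho=0$. There are convex sets on which its squared risk is of order $\sqrt d$ while the minimax risk is bounded [4, 5, 6]. Kur, Putterman and Rakhlin [14] showed that the variance of the projection is at most of minimax order, so the failure comes from its bias.

One may instead project onto the convex hull of a net. The closest geometric result we know is the lemma of Milman and Szarek [15], which bounds the local mean width of such a hull with logarithmic losses.

### 3.3. Minimax constructions

Following Le Cam and Birgé, Neykov [7] showed that local entropy determines the Euclidean minimax rate on every convex set. His estimator makes successive nearest-point searches in packings. More recent algorithms are fast and nearly optimal for certain type-2 bodies and for symmetric norm balls [16, 17].

Convex programming is nearly optimal for a single linear functional [8]. It is also nearly optimal for vector estimation when the set and the dual unit ball of the loss are spectratopes, through linear or polyhedral estimates [9]. None of these results provides a convex penalty for a general convex set.

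## 4. Penalized COCA estimator

We study the program
$$
\hat C=\arg\min_{C\in\mathcal S}\ \frac12\Big|C-\frac1m\sum_i d_ix_ix_i^T\Big|^2+\rho(C). \tag{6}
$$
The sum runs over a batch of $m$ samples. The weights are Tyler weights computed from a pilot estimate, as in two-step moment matching, and are specified in Section 5. The penalty does not depend on the data. Since (6) is an instance of (1), this section works in the model (3).

A *proximal map* is a map $T(y)=\arg\min_x\{\frac12|x-y|^2+\rho(x)\}$, where $\rho:\mathbb R^d\to(-\infty,\infty]$ is proper, convex and lower semicontinuous. By Moreau's theorem [18], proximal maps are exactly the 1-Lipschitz gradients of convex functions. If $T=\nabla f$, we may take $\rho=f^*-\frac12|\cdot|^2$, where $f^*$ is the convex conjugate. The Jacobian of $T$ exists almost everywhere and is a symmetric matrix between $0$ and $I$.

The first theorem supplies a proximal map for any prior distribution of the signal.

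**Theorem 1.** *Let $\theta$ be a bounded random vector independent of $g$, let $Y=\theta+g$, and let $\lambda\ge1$. There is a proximal map $T$ such that $X=T(Y)$ satisfies*
$$
X\preceq_{\rm cx}\theta,\qquad Y-X\preceq_{\rm cx}\lambda g .
$$
*All values of $T$ lie in the closed convex hull of the support of $\theta$. Moreover, for every convex $\Psi\in C^2$ with bounded Hessian,*
$$
\mathbb E\langle\nabla\Psi(X),\theta-X\rangle\ \ge\ (\lambda^2-1)\,\mathbb E\langle\nabla\Psi(X),g\rangle\ \ge\ 0. \tag{7}
$$

The residual $Y-X$ will be the projection of $Y$ onto the vectors dominated by $\lambda g$. This projection, and the fact that it is a 1-Lipschitz gradient, are due to Gozlan and Juillet [19]. We rederive them because the proof needs the underlying potential. The new assertions are (7) and $X\preceq_{\rm cx}\theta$.

In dimension one, the two dominations follow from the comonotone improvement theorem of Landsberger and Meilijson [20]. Its multivariate extension [21] yields a wider class of maps than proximal maps. This is unavoidable for general noise: if signal and noise are supported on two nonorthogonal lines, the only possible splitting is the oblique one.

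*Proof.* **Step 1: the projection.** Consider all couplings of $Y$ with a vector $G\sim N(0,\lambda^2I)$. Their conditional means $\mathbb E[G\mid Y]$ form a convex subset of $L^2(\operatorname{law}Y)$, because couplings can be mixed.

This subset is closed. Indeed, any sequence of couplings has a weakly convergent subsequence. Along it, $\mathbb E\langle a(Y),G\rangle$ converges for every bounded continuous $a$, by uniform integrability.

Let $R=\mathbb E[G\mid Y]$ be the element of this subset nearest to $Y$, and put $X=Y-R$. Jensen's inequality gives $R\preceq_{\rm cx}\lambda g$. For any other coupling $(Y,G')$, the variational inequality for the projection gives
$$
\mathbb E\langle X,G'\rangle\le\mathbb E\langle X,G\rangle .
$$
Every coupling of $X$ with the Gaussian law extends to a coupling with $Y$, by gluing. Hence $(G,X)$ is an optimal coupling for the quadratic cost. Both laws have finite second moments and $G$ has a positive density. By Brenier's theorem [22],
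$$
X=\nabla h(G)\quad\text{a.s.}
$$
for a convex function $h:\mathbb R^d\to\mathbb R$.

**Step 2: integration by parts in $G$.** By Alexandrov's theorem, $h$ has a second-order expansion at almost every point. Its Hessian $\nabla^2h$ there is the density of the absolutely continuous part of the distributional Hessian [23, Ch. 6]. We claim that
$$
\mathbb E\langle\nabla\Psi(X),G\rangle\ \ge\ \lambda^2\,\mathbb E\operatorname{Tr}\big(\nabla^2\Psi(X)\,\nabla^2h(G)\big). \tag{8}
$$

Let $h_\delta$, $0<\delta\le1$, be standard mollifications of $h$, and set $V_\delta=\nabla\Psi\circ\nabla h_\delta$. We have $\nabla h(G)\in L^2$, and the likelihood ratios of Gaussian shifts of length at most one are bounded in $L^4$. By Hölder's inequality, $\nabla h_\delta(G)$ is bounded in $L^{3/2}$ uniformly in $\delta$. So is $V_\delta(G)$, because $\nabla\Psi$ is Lipschitz. Thus the variables $\langle V_\delta(G),G\rangle$ are uniformly integrable.

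The divergence
$$
\operatorname{div}V_\delta=\operatorname{Tr}\big(\nabla^2\Psi(\nabla h_\delta)\,\nabla^2h_\delta\big)
$$
is nonnegative. Gaussian integration by parts, justified by cutoffs and monotone convergence, gives
$$
\mathbb E\langle V_\delta(G),G\rangle=\lambda^2\,\mathbb E\operatorname{div}V_\delta(G).
$$
As $\delta\to0$, we have $\nabla h_\delta\to\nabla h$ and $\nabla^2h_\delta\to\nabla^2h$ almost everywhere. Fatou's lemma proves (8).

Taking $\Psi=\frac12|\cdot|^2$ in (8) shows that $\nabla^2h(G)$ is integrable. Put $M=\mathbb E[\nabla^2h(G)\mid Y]$.

**Step 3: comparison of Hessians.** Condition on $Y$, which fixes $X$, $R$ and $M$. In finite dimension, the mean of an integrable vector lies in the convex hull of any set that contains the vector almost surely; no closure is needed. Apply this to $(G,\nabla^2h(G))$. We obtain finitely many points $z_j$ at which $h$ has a second-order expansion, and convex weights $\alpha_j$, such that
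$$
\nabla h(z_j)=X,\qquad\sum_j\alpha_jz_j=R,\qquad\sum_j\alpha_j\nabla^2h(z_j)=M .
$$
Since $h(z_j)=\langle X,z_j\rangle-h^*(X)$,
$$
h(R)\le\sum_j\alpha_jh(z_j)=\langle X,R\rangle-h^*(X)\le h(R).
$$
Equality holds throughout, so $X\in\partial h(R)$. Convexity and the expansions at the $z_j$ now give
$$
h(R+v)\le\sum_j\alpha_jh(z_j+v)=h(R)+\langle X,v\rangle+\tfrac12v^TMv+o(|v|^2). \tag{9}
$$

Define
$$
f(y)=\min_z\big\{\tfrac12|y-z|^2+h(z)\big\},\qquad T=\nabla f .
$$
The function $f$ is a Moreau envelope, so $T$ is a proximal map. Because $Y-R=X\in\partial h(R)$, the minimum at $y=Y$ is attained at $z=R$. Hence $T(Y)=X$.

Choosing $z=R+v$ at $y=Y+v$ gives
$$
f(Y+v)-f(Y)\le h(R+v)-h(R).
$$
The Jacobian $J=DT(Y)$ exists almost surely, since $Y$ has a density. Comparing second-order terms with (9), we obtain
$$
0\preceq J\preceq M. \tag{10}
$$

**Step 4: integration by parts in $g$.** By (8) and (10),
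$$
\begin{aligned}
\mathbb E\langle\nabla\Psi(X),R\rangle
&=\mathbb E\langle\nabla\Psi(X),G\rangle
\ge\lambda^2\,\mathbb E\operatorname{Tr}(\nabla^2\Psi(X)M)\\
&\ge\lambda^2\,\mathbb E\operatorname{Tr}(\nabla^2\Psi(X)J)
=\lambda^2\,\mathbb E\langle\nabla\Psi(X),g\rangle .
\end{aligned}
$$
The last equality is Stein's identity for the Lipschitz map $g\mapsto\nabla\Psi(T(\theta+g))$, applied conditionally on $\theta$. The traces are nonnegative. Substituting $R=\theta+g-X$ proves (7).

By convexity, (7) implies $\mathbb E\Psi(X)\le\mathbb E\Psi(\theta)$. Mollification extends this inequality to all Lipschitz convex functions. One of them is the distance to the closed convex hull of the support of $\theta$, so $X$ lies in that hull almost surely. As $T$ is continuous and $Y$ has full support, all values of $T$ lie there. On this compact hull every convex function on $\mathbb R^d$ agrees with a Lipschitz convex function. Hence $X\preceq_{\rm cx}\theta$. ∎

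From now on we take $\lambda^2=2$. If the prior is supported on $\mathcal S$, the error $X-\theta=g-R$ lies in $\mathcal D=\mathcal S-\mathcal S$. By the Cauchy–Schwarz inequality it satisfies
$$
\mathbb E e^{\langle a,X-\theta\rangle}\le\big(\mathbb Ee^{2\langle a,g\rangle}\,\mathbb Ee^{-2\langle a,R\rangle}\big)^{1/2}\le e^{3|a|^2}\qquad(a\in\mathbb R^d). \tag{11}
$$

To use this bound we need the local entropy of $\mathcal D$. A short element of $\mathcal D$ may come from any part of $\mathcal S$, so a direct covering argument would bring in the global entropy. We avoid this with a metric version of the injection behind Ruzsa's triangle inequality [24].

**Lemma 2.** *Suppose $\operatorname{diam}\mathcal S\ge\sigma$. Put $r=2\varepsilon(\sigma)$, $k=r^2/\sigma^2\ge4$ and $s=r/6$. There is a set $\mathcal A\subset\mathcal D$ of at most $e^{2k}$ vectors of length $s$ such that*
$$
|z|\le s+2N_{\mathcal A}(z)\quad\text{for all }z\in\mathcal D,\qquad\text{where } N_{\mathcal A}(z)=\max_{a\in\mathcal A}|\langle a,z\rangle|/s .
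$$
*An empty maximum is read as zero.*

*Proof.* Let $\mathcal A$ be a maximal subset of $\{z\in\mathcal D:|z|=s\}$ with pairwise distances greater than $s$. If $z\in\mathcal D$ and $|z|\ge s$, then $sz/|z|$ lies in $\mathcal D$ and is within distance $s$ of some $a\in\mathcal A$. This gives $\langle a,z\rangle/s\ge|z|/2$. It remains to count $\mathcal A$.

Let $\mathcal W$ be a maximal subset of $\mathcal S$ with pairwise distances greater than $r/2$, and put $\delta=r/60$. The closed balls of radius $r/2$ around $\mathcal W$ cover $\mathcal S$. Since $r>\varepsilon(\sigma)$, the part of $\mathcal S$ in each ball can be covered by at most $e^k$ balls of radius $\delta$. Thus $\mathcal S$ has a partition into at most $e^k\,\#\mathcal W$ cells of diameter at most $2\delta$.

Write each $a\in\mathcal A$ as $\theta_a-\theta'_a$ with $\theta_a,\theta_a'\in\mathcal S$. Send a triple $(w,a,z)\in\mathcal W\times\mathcal A\times\mathcal W$ to the pair of cells containing
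$$
(w+\theta_a+z)/3\qquad\text{and}\qquad(\theta'_a+z)/2 .
$$
If $(\tilde w,\tilde a,\tilde z)$ has the same image, then
$$
|(w+a)-(\tilde w+\tilde a)|\le6\delta+4\delta=s .
$$
Therefore $|w-\tilde w|\le3s=r/2$, so $w=\tilde w$. Next $|a-\tilde a|\le s$, so $a=\tilde a$. Finally $|z-\tilde z|\le4\delta$, so $z=\tilde z$. The map is injective, and $(\#\mathcal W)^2\,\#\mathcal A\le(e^k\,\#\mathcal W)^2$. ∎

We can now prove the main result.

**Theorem 2.** *There is a universal constant $K$ with the following property. For every compact convex $\mathcal S\subset\mathbb R^d$ and every $\sigma>0$, there is a convex penalty $\rho$ such that the estimator (1) satisfies*
$$
\mathbb E|\hat\theta-\theta|^2\le K\varepsilon(\sigma)^2,\qquad
\mathbb P\big(|\hat\theta-\theta|>K(\varepsilon(\sigma)+u\sigma)\big)\le2e^{-u^2},
$$
*for all $\theta\in\mathcal S$, all $\sigma$-sub-Gaussian noise vectors and all $u\ge0$. In particular, by Lemma 1 and (5), penalized least squares with a suitable convex penalty is minimax in white Gaussian noise up to a universal constant.*

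*Proof.* We use the following consequence of generic chaining and Talagrand's majorizing measure theorem [25, Theorems 8.5.5 and 8.6.1]. There is a universal $K_0\ge1$ such that, if $\xi$ is $\sigma$-sub-Gaussian and $A$ is a bounded set containing $0$, then with probability at least $1-2e^{-u^2}$,
$$
\sup_{a\in A}\langle a,\xi\rangle\le K_0\sigma\Big(\mathbb E\sup_{a\in A}\langle a,g\rangle+u\sup_{a\in A}|a|\Big). \tag{12}
$$

Rescale so that $\sigma=1/(8K_0)$, and write $\varepsilon=\varepsilon(1)$. By (5), $\varepsilon\lesssim\varepsilon(\sigma)$. If $\operatorname{diam}\mathcal S<1$, then $\operatorname{diam}\mathcal S\le\varepsilon$ and $\rho=0$ works. We therefore assume $\operatorname{diam}\mathcal S\ge1$, so that $\varepsilon\ge1$.

Let $\mathcal T$ be the set of proximal maps with values in $\mathcal S$. By Moreau's characterization, $\mathcal T$ is convex. By the Arzelà–Ascoli theorem, it is compact under locally uniform convergence. If $L(T,\theta)$ is convex and continuous in $T$, the minimax theorem gives
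$$
\min_{T\in\mathcal T}\ \sup_{\theta\in\mathcal S}L(T,\theta)=\sup_\mu\ \min_{T\in\mathcal T}\int L(T,\theta)\,d\mu(\theta), \tag{13}
$$
where $\mu$ ranges over finitely supported priors on $\mathcal S$. The functions $L$ used below are continuous in $T$ by dominated convergence.

**Step 1: standard Gaussian noise.** Fix a prior, and take $X=T(Y)$ from Theorem 1. Apply Lemma 2 at noise level one. By (11) and a union bound, $\mathbb EN_{\mathcal A}(X-\theta)^2\lesssim k$. Hence
$$
\mathbb E|X-\theta|^2\lesssim\varepsilon^2. \tag{14}
$$
By (13), a single map $T_1\in\mathcal T$ satisfies $\mathbb E|T_1(z+g)-z|^2\lesssim\varepsilon^2$ for every $z\in\mathcal S$.

This already proves minimaxity for standard Gaussian noise. For other noise distributions we also need the estimator to have few degrees of freedom.

**Step 2: degrees of freedom.** Let $T_0(z)=\mathbb E\,T_1(z+g)$. This is a smooth proximal map, and
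$$
DT_0(z)=\mathbb E\big[(T_1(z+g)-z)g^T\big].
$$
Jensen's and Bessel's inequalities give
$$
|T_0(z)-z|\lesssim\varepsilon,\qquad|DT_0(z)|\lesssim\varepsilon\qquad(z\in\mathcal S). \tag{15}
$$
Since $0\preceq DT_0\preceq I$, the map $z\mapsto z-T_0(z)$ is the gradient of a smooth convex function with bounded Hessian. It may therefore be used in (7).

Fix a prior again. Take $X=T(Y)$ from Theorem 1, and put $J=DT(Y)$ and
$$
Q=\mathbb E\langle X,g\rangle=\mathbb E\operatorname{Tr}J .
$$
By (7) with $\lambda^2=2$ and Stein's identity,
$$
\begin{aligned}
Q&=\mathbb E\langle X-T_0(X),g\rangle+\mathbb E\langle T_0(X),g\rangle\\
&\le\mathbb E\langle X-T_0(X),\theta-X\rangle+\mathbb E\operatorname{Tr}\big(DT_0(X)J\big).
\end{aligned}
$$
We have $X\in\mathcal S$ and $|J|^2\le\operatorname{Tr}J$. So (14) and (15) give $Q\lesssim\varepsilon^2+\varepsilon\sqrt Q$, that is, $Q\lesssim\varepsilon^2$.

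Now apply (13) to
$$
L(T,\theta)=\mathbb E|T(\theta+g)-\theta|^2+\mathbb E\langle T(\theta+g),g\rangle .
$$
The second term is linear in $T$, and it is nonnegative by Stein's identity. We obtain one map $T=\nabla f\in\mathcal T$ for which both terms are $\lesssim\varepsilon^2$ at every $\theta\in\mathcal S$. Set $\rho=f^*-\frac12|\cdot|^2$. As $T$ takes values in $\mathcal S$, the estimator (1) equals $T(Y)$.

**Step 3: sub-Gaussian noise.** Fix $\theta\in\mathcal S$, put $x_0=T(\theta)$, and define
$$
B(x)=f^*(x)-\langle x,\theta\rangle+f(\theta).
$$
This function is 1-strongly convex, with minimum $B(x_0)=0$. For each $v$, the point $T(\theta+v)$ maximizes $\langle x-x_0,v\rangle-B(x)$. Let $\Gamma(v)$ be the maximal value. Strong convexity and $B\ge0$ give
$$
\tfrac12|T(\theta+v)-x_0|^2\le\Gamma(v)\le\langle T(\theta+v)-x_0,v\rangle .
$$
By Step 2, $\mathbb E\Gamma(g)\le t_0$, where $t_0$ is a universal multiple of $\varepsilon^2$. Combining this with the risk bound of Step 2 gives $|x_0-\theta|\lesssim\varepsilon$.

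For $t\ge t_0$, let $A_t=\{x-x_0:B(x)\le t\}$. Then
$$
\sup_{a\in A_t}|a|\le\sqrt{2t},\qquad\mathbb E\sup_{a\in A_t}\langle a,g\rangle\le t+\mathbb E\Gamma(g)\le2t .
$$
By (12) with $u=\sqrt t$, the event $\sup_{a\in A_t}\langle a,\xi\rangle<t$ has probability at least $1-2e^{-t}$.

The estimate $\hat\theta=T(\theta+\xi)$ satisfies $B(\hat\theta)\le\langle\hat\theta-x_0,\xi\rangle$. If $B(\hat\theta)>t$, then by convexity the vector $a=t(\hat\theta-x_0)/B(\hat\theta)$ lies in $A_t$, and $\langle a,\xi\rangle\ge t$. Since $B(x)\ge\frac12|x-x_0|^2$, it follows that
$$
\mathbb P\big(|\hat\theta-x_0|^2>2t\big)\le2e^{-t}\qquad(t\ge t_0).
$$
Together with $|x_0-\theta|\lesssim\varepsilon$ and $\varepsilon\ge1$, this proves both bounds. ∎

The map in Theorem 1 does not refer to any loss function. This lets least squares compete even in norms unrelated to its own criterion.

**Theorem 3.** *Let $\mathcal S\subset\mathbb R^d$ be compact, convex and centrally symmetric. Let $\|\cdot\|$ be any norm, and let $Y=\theta+\sigma g$. There is a convex penalty for which the estimator (1) satisfies*
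$$
\sup_{\theta\in\mathcal S}\mathbb E\|\hat\theta-\theta\|\ \lesssim\ \log(2d)\ \inf_{\tilde\theta}\sup_{\theta\in\mathcal S}\mathbb E\|\tilde\theta-\theta\| ,
$$
*where the infimum is over all estimators.*

*Proof.* Take $\sigma=1$ and center $\mathcal S$ at the origin. Consider all integers $j\ge1$ and all sets of $2^j$ points of $\mathcal S$ with Euclidean diameter at most $\sqrt j$. Let $\eta$ be the supremum, over all these sets, of the smallest pairwise $\|\cdot\|$-distance.

Contracting such a set by the factor $1/4$ makes all pairwise divergences at most $j/32$. Fano's inequality for $j\ge2$, and Pinsker's inequality for $j=1$, show that the minimax risk is $\gtrsim\eta$.

Fix a prior, take $X$ from Theorem 1, and put $Z_0=(X-\theta)/2$. By symmetry and (11), $Z=Z_0$ satisfies
$$
Z\in\mathcal S,\qquad\mathbb Ee^{\langle a,Z\rangle}\le e^{|a|^2}\quad(a\in\mathbb R^d). \tag{16}
$$
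By (13), it suffices to prove $\mathbb E\|Z_0\|\lesssim\eta\log(2d)$.

Let $Z$ be any vector satisfying (16), and let $U$ be a discrete random variable. Write $m_u=\mathbb E[Z\mid U=u]$. Jensen's inequality gives $\mathbb P(U=u)\,e^{\langle a,m_u\rangle}\le e^{|a|^2}$. Taking $a=m_u/2$ yields the selection bound (cf. [26])
$$
\mathbb E\big|\mathbb E[Z\mid U]\big|^2\le4H(U), \tag{17}
$$
where $H$ denotes Shannon entropy.

For $j\ge1$, let $\mathcal S_j=\{z\in\mathcal S:|z|^2\le32j\}$. The set $\mathcal S_j/12$ lies in $\mathcal S$ and has Euclidean diameter at most $\sqrt j$. By the definition of $\eta$, the set $\mathcal S_j$ has a partition into fewer than $2^j$ cells of $\|\cdot\|$-diameter at most $24\eta$.

Let $U$ record the index $j=\max(1,\lceil|Z|^2/32\rceil)$ and the cell of $\mathcal S_j$ containing $Z$. If each label of index $j$ receives weight $4^{-j}$, the weights sum to at most one. Hence $H(U)\le(\log4)\,\mathbb Ej$. The vector $Z'=\mathbb E[Z\mid U]$ again satisfies (16). By the diameter bound and (17),
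$$
\|Z'-Z\|\le24\eta,\qquad\mathbb E|Z'|^2\le4(\log4)\big(1+\mathbb E|Z|^2/32\big)\le6+\tfrac14\mathbb E|Z|^2 .
$$

Condition (16) gives $\mathbb E|Z_0|^2\le2d$. After $\ell=\lceil\log_4(2d)\rceil$ repetitions of this step, we reach a vector $Z_\ell$ with $\mathbb E|Z_\ell|^2\le9$. The case $j=1$ in the definition of $\eta$ shows that $\|z\|\le\eta\max(1,|z|)$ on $\mathcal S$. Therefore $\mathbb E\|Z_0\|\le24\ell\eta+4\eta$. ∎

## 5. Results for elliptical models

We return to shape estimation. Throughout this section $n\ge3$, and constants may depend on $\kappa$ but on nothing else.

### 5.1. The weights

Take three disjoint batches of $m=\lfloor n/3\rfloor$ samples.

The first batch provides a pilot estimate of $\Sigma/\Sigma_{11}$. For $a=e_j$ and $a=e_j+e_k$ with $j\neq k$, estimate $q(a)=a^T\Sigma a/\Sigma_{11}$ by the geometric mean of the ratios $(a^Tx_i)^2/(e_1^Tx_i)^2$, clipped to $[\kappa^{-2},2\kappa^2]$. Recover a symmetric matrix by polarization. Let $C_0$ be its Frobenius projection onto $\{C:\kappa^{-2}I\preceq C\preceq\kappa^2I\}$.

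The ratios have the same law as for Gaussian samples. The logarithm of each ratio therefore has mean $\log q(a)$ and universally bounded variance. Each entry is thus estimated with mean squared error $\lesssim1/m$, and
$$
\mathbb E|C_0-\Sigma/\Sigma_{11}|^2\lesssim p^2/m. \tag{18}
$$

The second batch fixes the scale, and the third forms the matrix to be matched:
$$
\hat\beta=\frac1m\sum_{\text{batch }2}\frac{|x_i|^2}{x_i^TC_0^{-1}x_i},\qquad
d_i=\frac{p}{\hat\beta\,x_i^TC_0^{-1}x_i},\qquad
Y=\frac1m\sum_{\text{batch }3}d_ix_ix_i^T .
$$
The matrix $Y$ does not depend on the radii, and $\kappa^{-2}\le\hat\beta\le\kappa^2$.

**Lemma 3.** *There is a constant $K=K(\kappa)\ge1$ such that, whenever $\Sigma$ satisfies (2), we have $Y=\Sigma+\xi+b$ with*
$$
|\xi|+|b|\le Kp,\qquad\mathbb E|b|^2\le K/n,
$$
*and, for symmetric matrices $A$,*
$$
\mathbb Ee^{\langle A,\xi\rangle}\le e^{K|A|^2/n}\qquad\text{if }\|A\|_{\rm op}\le n/K. \tag{19}
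$$

*Proof.* Put $B=\Sigma^{1/2}C_0^{-1}\Sigma^{1/2}$. Its eigenvalues lie in $[\kappa^{-3},\kappa^3]$, and (18) gives $\mathbb E|B-\Sigma_{11}I|^2\lesssim p^2/m$. For $u$ uniform on the sphere and $C_0$ fixed, write
$$
\mathbb E_u\frac{p\,uu^T}{u^TBu}=\beta I+\Delta,\qquad\operatorname{Tr}\Delta=0 .
$$
For every symmetric $H$ we have $\operatorname{Var}(u^THu)\le2|H|^2/p^2$. If $H$ is traceless, it follows that
$$
\langle H,\Delta\rangle=p\operatorname{Cov}\Big(u^THu,\frac1{u^TBu}\Big)\lesssim\frac{|H|\,|B-\Sigma_{11}I|}{p}.
$$
Hence $\mathbb E|\Delta|^2\lesssim1/m$.

Given $C_0$, the variable $\hat\beta$ is an average of $m$ independent copies of $u^T\Sigma u/u^TBu$. Its conditional mean is $\beta+\operatorname{Tr}(\Sigma\Delta)/p$. Its conditional variance is $\lesssim1/(pm)$, by the Poincaré inequality on the sphere. So $\mathbb E(\hat\beta-\beta)^2\lesssim1/(pm)$.

Set $\xi=Y-\mathbb E[Y\mid C_0,\hat\beta]$. Then
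$$
b=(\beta/\hat\beta-1)\Sigma+\Sigma^{1/2}\Delta\Sigma^{1/2}/\hat\beta .
$$
Since $|\Sigma|^2\lesssim p$, we get $\mathbb E|b|^2\lesssim1/m$. The deterministic bounds follow from $|Y|\le\operatorname{Tr}Y\lesssim p$.

Given the first two batches, $\langle A,\xi\rangle$ is a sum of $m$ independent centered copies of
$$
\phi(u)=\frac{p\,u^THu}{u^TBu},\qquad H=\frac{\Sigma^{1/2}A\Sigma^{1/2}}{m\hat\beta}.
$$
The spherical gradient satisfies $|\nabla\phi(u)|\lesssim p|Hu|$. The logarithmic Sobolev inequality on the sphere implies, by Bobkov and Götze [27], that
$$
\mathbb Ee^{\phi-\mathbb E\phi}\le\mathbb Ee^{|\nabla\phi|^2/(p-1)} .
$$
For a constant $K_1$, the right side is at most
$$
\mathbb Ee^{K_1p|Hu|^2}\le\mathbb Ee^{K_1|Hg|^2}\le e^{2K_1|H|^2}.
$$
The first step is Jensen's inequality in the radial part of $g$. The second holds when $K_1\|H\|_{\rm op}^2\le1/4$. Multiplying the $m$ bounds proves (19). ∎

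### 5.2. Minimax optimality

**Theorem 4.** *Let $\mathcal S$ be any compact convex set of matrices satisfying (2), and put $\varepsilon_n=\varepsilon(n^{-1/2})$.*

*(a) Every estimator has worst-case mean squared error $\gtrsim\varepsilon_n^2$ over $\mathcal S$, even if the data are known to be Gaussian with covariance $\Sigma$.*

*(b) If $n\ge p$, there is a convex penalty for which the estimator (6) satisfies $\mathbb E|\hat C-\Sigma|^2\lesssim\varepsilon_n^2$.*

*(c) For every $n$, including $n<p$, there is a norm $\|\cdot\|_\diamond$ for which any minimizer of $\|C-Y\|_\diamond$ over $\mathcal S$ satisfies the same bound.*

*The upper bounds hold for all $\Sigma\in\mathcal S$ and all radii. The penalty and the norm depend only on $\mathcal S$, $n$ and $\kappa$.*

*Proof.* (a) The symmetrized divergence between $N(0,\Sigma)$ and $N(0,\Sigma')$ is
$$
\tfrac12\operatorname{Tr}\big((\Sigma-\Sigma')\Sigma^{-1}(\Sigma-\Sigma')\Sigma'^{-1}\big)\le\tfrac12\kappa^2|\Sigma-\Sigma'|^2 .
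$$
Apply Lemma 1 with $\sigma^2=1/n$ and $L=\kappa^2$.

(b) We remove a rare event to make the noise sub-Gaussian. Let $t=2+8K$ and $E=\{\|\xi\|_{\rm op}\le t\}$. Apply (19) to $A=\pm(n/K)vv^T$, where $v$ runs over a $1/4$-net of the sphere with at most $9^p$ points. This gives
$$
\mathbb P(E^c)\le2\cdot9^pe^{-4n}\le2e^{-n}.
$$
Put $\xi'=\xi1_E$ and $b'=b+\xi1_{E^c}$. Since $p\le n$, we have $\mathbb E|b'|^2\lesssim1/n$.

Split any symmetric $A$ as $A_1+A_2$, where $A_2$ collects the eigenvalues of modulus greater than $n/K$. The nuclear norm of $A_2$ is at most $K|A_2|^2/n$. So on $E$ we have $\langle A_2,\xi\rangle\le tK|A_2|^2/n$. Applying (19) to $A_1$ gives
$$
\mathbb Ee^{\langle A,\xi'\rangle}\le1+e^{tK|A|^2/n}.
$$
Thus $\xi'$ is $\sigma$-sub-Gaussian, with $\sigma$ a constant multiple of $n^{-1/2}$.

Take the penalty of Theorem 2 for this $\sigma$. Its proximal map $T$ is 1-Lipschitz, so
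$$
|\hat C-\Sigma|\le|T(\Sigma+\xi')-\Sigma|+|b'| .
$$
By (5), the mean squared error is $\lesssim\varepsilon_n^2+1/n$. It is also at most $(\operatorname{diam}\mathcal S)^2$. The first inequality of (5) now gives the claim.

(c) We use a polyhedral estimate in the sense of [9], with the contrasts supplied by Lemma 2. Put $\sigma^2=\kappa K/n$. If $\operatorname{diam}\mathcal S<\sigma$, any norm works by (5). Otherwise, take $\mathcal A,r,k,s$ from Lemma 2 and set
$$
\|Z\|_\diamond=N_{\mathcal A}(Z)+\sigma|Z|/p .
$$
Each $a\in\mathcal A$ has $\|a\|_{\rm op}\le\kappa$, so (19) applies to $\pm a/\sigma^2$. Therefore
$$
\mathbb E\exp\big(sN_{\mathcal A}(\xi)/\sigma^2\big)\le2e^{2k}e^{s^2/\sigma^2}\le e^{3k}.
$$
Hence $\mathbb EN_{\mathcal A}(\xi)^2\lesssim(\sigma^2k/s)^2=36r^2$. With the other bounds of Lemma 3, this gives $\mathbb E\|Y-\Sigma\|_\diamond^2\lesssim r^2$.

A minimizer $\hat C$ satisfies $\|\hat C-\Sigma\|_\diamond\le2\|Y-\Sigma\|_\diamond$. By Lemma 2,
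$$
|\hat C-\Sigma|\le s+4\|Y-\Sigma\|_\diamond .
$$
Finally, $r\lesssim\varepsilon_n$ by (5). ∎

The estimator in (b) also tolerates an approximate structure. Suppose $\Sigma$ satisfies (2) but lies outside $\mathcal S$. Lemma 3 still applies, and we may compare $\Sigma$ with its nearest point in $\mathcal S$. Since $T$ is 1-Lipschitz, the root mean squared error is at most $2\operatorname{dist}(\Sigma,\mathcal S)$ plus a constant times $\varepsilon_n+n^{-1/2}$.

## 6. Discussion

We have shown that the suboptimality of least squares on a convex set can always be removed by a convex penalty. For elliptical data, convex covariance matching therefore achieves the Gaussian minimax rate under every well-conditioned convex structure. Theorem 2 applies equally to fixed-design regression over any convex class whose vectors of values at the design points form a compact set. This includes the large classes on which ordinary least squares is suboptimal.

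The results have several limits. The penalty comes from a minimax theorem, and we do not claim that it can be evaluated in polynomial time. The same caution applies to the norm in Theorem 4(c). Our weights are fixed by a pilot estimate, whereas the original COCA optimizes them jointly with the matrix. The constants in Theorem 4 depend on the condition bound $\kappa$.

Two questions remain open. The first is whether Theorem 3 holds without central symmetry, and for non-Gaussian noise. The second is whether the Frobenius criterion with a convex penalty also suffices when $n<p$, where we had to change the matching norm.
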